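# Selling to many strategic bidders and profiled agents: a two-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller faces strategic bidders, who submit bids, and profiled agents, who only accept or reject a price. The seller receives predictions of the profiled agents' valuations. The predictions have the right distribution, but may be correlated with the valuations in an arbitrary way. Caragiannis and Kalantzis introduced this model for one item, one agent of each kind, and a known common distribution with monotone hazard rate.

We determine its consistency–robustness trade-off up to universal constants, for any number of agents, non-identical regular distributions, and any matroid constraint. With correct predictions, our mechanism earns a $1-\varepsilon$ fraction of the revenue of a seller who knows the profiled agents' valuations. Under every correlation, it earns an $\Omega(\alpha+\varepsilon^{2/3})$ fraction of the optimal auction revenue, where $\alpha$ measures how dispensable each profiled agent is. It does not know the distributions of the profiled agents, and we prove a matching bound for mechanisms that do. The main tool is that posted prices computed from a single sample approximate the optimal revenue within a constant, even when an adversary correlates the sample with the valuations.

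## 1 Introduction

A seller can learn what a buyer is willing to pay from a bid or from a profile. Bids are reliable, but the bidder keeps part of the surplus. A correct profile hands the whole surplus to the seller, while a slightly optimistic one loses the sale. The seller may be able to check that a profiling service reproduces the statistics of the market. This does not show that it attaches the right number to the right buyer.

Caragiannis and Kalantzis (2025) model this situation with one item, one *strategic bidder* and one *profiled agent*. The prediction has the same distribution as the profiled agent's valuation, and the correlation between the two is arbitrary. For a known common distribution with monotone hazard rate (MHR), they obtain constant fractions of the revenue available from a strategic and an honest bidder. They show that this is impossible for regular distributions, and they ask about more agents and about bounded prediction errors.

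How much must a seller risk in order to profit from such predictions? We study this question for any number of agents of both kinds, with independent, non-identical regular valuations and a matroid constraint on who can be served. We use two measures, both written as fractions. *Consistency* compares the revenue under correct predictions with the benchmark of Caragiannis and Kalantzis, in which the profiled agents are honest. *Robustness* compares the revenue under the worst correlation with that of Myerson's optimal auction among all agents. The two benchmarks are within a factor $e$ for MHR distributions, and the second remains meaningful for regular ones.

A seller who knows the distributions can toss a coin between trusting and ignoring the predictions. This gives consistency $1-\varepsilon$ and robustness $\Omega(\varepsilon)$. We show that the best robustness that can be guaranteed at this consistency is
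$$\Theta\big(\alpha+\varepsilon^{2/3}\big).$$
Here $\alpha$ is the fraction of the optimal auction revenue from the profiled agents that survives the removal of any one of them. Our mechanism knows neither $\alpha$ nor the distributions of the profiled agents. The matching impossibility holds for one item and known uniform distributions. The consistency guarantee also tolerates relative prediction errors of up to $\varepsilon/2$.

In particular, perfect consistency is compatible with constant robustness as soon as the profiled agents are identically distributed and number at least two. Without such competition, the trade-off is governed by the exponent $2/3$.

The main step concerns pricing from a sample. The predictions form one sample from the distribution of the valuations, but an adversary decides which sample accompanies which valuations. Proofs of single-sample guarantees typically exchange a sample with a valuation, which is not possible here. In fact, single-sample prophet inequalities become false (Theorem 18). We prove that constant-factor *revenue* guarantees survive, in every matroid and for every arrival order. Our prices are determined by a chain of flats of the matroid. Flats have small VC dimension, so typical valuations behave well on all flats at once, including those chosen by the adversary.

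Section 2 defines the model and Section 3 collects the technical lemmas. Section 4 treats pricing from a correlated sample. Section 5 presents the main mechanism, and Section 6 proves that its trade-off is optimal. Section 7 discusses the assumptions and what remains open.

**Related work.** Apart from Caragiannis and Kalantzis (2025), the closest models are those of Lobel, Moreira and Mouchtaki (2025) and of Tang, Tao and Wang (2026). In both, a prediction is either correct or an independent draw from a known prior. The latter paper finds the exact frontier for one buyer who knows which case holds. Independence is much milder than arbitrary correlation. For one regular buyer, posting an independent sample earns half of the optimal revenue (Dhangwatnotai, Roughgarden and Yan, 2015), while posting a correlated one can earn almost nothing.

Prior-free auctions with predictions were studied by Xu and Lu (2022) and by Lu, Wan and Zhang (2024). The latter obtain perfect consistency by checking predictions against bids, which profiled agents do not submit. For prophet inequalities with unrestricted predictions, the trade-off is linear (Brüstle, Cohen and Leonardi, 2026). Worst-case couplings of predictions and outcomes appear in the work of Benomar et al. (2025) on one-max search.

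Azar, Kleinberg and Weinberg (2014) obtained posted prices from independent samples, for identical regular or non-identical MHR distributions. Single-sample prophet inequalities are now known for all matroids, with the optimal ratio for a fixed order (Abdi et al., 2026a) and a constant ratio when the order is chosen by an all-knowing adversary (OpenAI, 2026). These results require the sample to be independent of the valuations.

Several of our ingredients are borrowed. Thresholds defined by spans of sampled elements go back to Jaillet, Soto and Zenklusen (2013). Selecting greedily in each minor of a chain is a technique of Feldman, Svensson and Zenklusen (2016). Lemma 2 is a principal-partition construction, close to the one that Abdi et al. (2026b) apply to expected excess values. The proof of Lemma 3 combines a sampling bound in the spirit of Karger (1998) with the symmetrization of Vapnik and Chervonenkis (1971). The couplings in Section 6 develop the cyclic shift described in a footnote by Caragiannis and Kalantzis.

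## 2 Preliminaries

The set $N$ of agents consists of strategic bidders $S$ and profiled agents $P\neq\emptyset$. The *feasible* sets of agents are the independent sets of a matroid with rank function $r$. Every singleton is feasible. A single item corresponds to rank one.

We write $\mathrm{span}(X)=\{i: r(X+i)=r(X)\}$ and call $X$ a *flat* if $X=\mathrm{span}(X)$. For a vector $w$, let $w(X)=\sum_{i\in X}w_i$. The greedy algorithm, run on the agents of positive weight in $X$, finds a maximum-weight feasible subset of $X$. Its weight is
$$\int_0^\infty r(\{i\in X: w_i\ge t\})\,dt. \tag{1}$$

The valuations $v_i\sim F_i$ are independent. Each $F_i$ has a finite mean and a density $f_i$ that is positive on its support, an interval in $[0,\infty)$. Each $F_i$ is *regular*: the virtual value $\phi_i(z)=z-(1-F_i(z))/f_i(z)$ is non-decreasing.

The prediction vector $\hat v=(\hat v_i)_{i\in P}$ has distribution $\prod_{i\in P}F_i$ and is independent of the strategic bidders' valuations. Any joint distribution of $(v,\hat v)$ with these properties is a *coupling*. Thus one agent's prediction may depend on the valuations of all profiled agents.

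A mechanism sees the predictions and the bids. It then makes take-it-or-leave-it offers to profiled agents, at most one to each. An agent accepts if the price is at most her valuation, and must then be served. The served set must be feasible, and the mechanism must be truthful and individually rational for the bidders. Its coins are independent of $(v,\hat v)$.

We use the theory of Myerson (1981). A monotone allocation rule with critical-bid payments is truthful, and a bidder's expected payment equals her expected contribution to the virtual welfare. If only the agents of $T\subseteq N$ are present and all of them bid, the optimal revenue of a truthful, individually rational auction is
$$\mathrm{OPT}(T)=\mathbb E\Big[\max_{I\subseteq T\text{ feasible}}\ \sum_{i\in I}\phi_i(v_i)\Big].$$
This function is monotone and subadditive. If the profiled agents reveal their valuations honestly, the optimal revenue is
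$$\mathrm{HON}=\mathbb E\Big[\max_{I\text{ feasible}}\ \sum_{i\in I\cap S}\phi_i(v_i)+\sum_{i\in I\cap P}v_i\Big].$$

The *consistency* of a mechanism is its expected revenue under correct predictions, divided by $\mathrm{HON}$. Its *robustness* is the infimum of its expected revenue over all couplings, divided by $\mathrm{OPT}(N)$. We define
$$\rho=\min_{i\in P}\mathrm{OPT}(P-i),\qquad \alpha=\rho/\mathrm{OPT}(P).$$

For statements about MHR distributions we use a theorem of Dhangwatnotai, Roughgarden and Yan (2015). With independent MHR valuations and any downward-closed constraint,
$$\mathbb E\Big[\max_{I\subseteq T\text{ feasible}}v(I)\Big]\le e\cdot\mathrm{OPT}(T). \tag{2}$$

## 3 Analysis warm-up

Let $o_i(z)=(1-F_i(z))/F_i(z)\in[0,\infty]$ be the odds that agent $i$ accepts price $z$. The monotonicity in the first lemma is known; Feng and Jin (2024) call it quasi-regularity.

**Lemma 1.** *The function $z\,o_i(z)$ is non-increasing on $(0,\infty)$. If $m$ is the median of $F_i$, then $F_i(z)\le z/m$ for $z\le m$, and $\mathrm{OPT}(\{i\})\le m$.*

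*Proof.* Drop the index, and let $a\ge0$ be the lower end of the support. For $z$ in the interior of the support,
$$a-z(1-F(z))=\int_a^z\phi(x)f(x)\,dx\le\phi(z)F(z).$$
Rearranging gives $zf(z)\ge F(z)(1-F(z))$. Hence $(z\,o(z))'=(F(1-F)-zf)/F^2\le0$. The odds are infinite below the support and zero above it, so the first claim follows.

Now use $o(m)=1$. For $z\le m$ we get $F(z)\le1/o(z)\le z/m$. A price $z\ge m$ earns at most $z\,o(z)\le m$, and a lower price also earns at most $m$. ∎

For the rest of this section and in Section 4, fix a non-empty set $T\subseteq P$ and restrict the matroid to $T$. The next lemma gives reference prices, which are used only in the analysis.

**Lemma 2.** *There are prices $\tau_i>0$ such that the numbers $y_i=o_i(\tau_i)$ and the sets $D_t=\{i\in T:\tau_i\ge t\}$ satisfy*
$$y(X)\le r(X)\ \text{ for all }X\subseteq T,\qquad y(D_t)=r(D_t)\ \text{ for all }t>0.$$
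*Moreover, $B:=\sum_i\tau_iy_i=\int_0^\infty r(D_t)\,dt$ satisfies $\mathrm{OPT}(T)\le2B$.*

*Proof.* Lower a common price $t$ continuously from infinity, keeping $y_i=o_i(t)$ for every agent who is not yet frozen. Call $X$ tight if $y(X)=r(X)$. Whenever a set is tight, freeze each of its unfrozen members $i$ and put $\tau_i=t$.

The odds vary continuously from $0$ to $\infty$. So no constraint is ever violated, and every agent is frozen at a positive price. Each $D_t$ is a union of tight sets, and is therefore tight by submodularity. This also gives the identity for $B$.

In Myerson's auction, agent $i$ faces a critical bid $\pi_i$ that depends only on the other valuations. By (1), the winners with $\pi_i\le\tau_i$ pay at most $B$ in total. Conditioned on any $\pi_i>\tau_i$, the expected payment of $i$ is at most $\pi_io_i(\pi_i)\le\tau_iy_i$, by Lemma 1. These bounds also sum to $B$. ∎

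We fix the constants $K=2^{11}$ and $L=2^7$. The following lemma is our substitute for independence between predictions and valuations.

**Lemma 3.** *Let $D$ be a set and let $y\ge0$ satisfy $y(X)\le r(X)$ for all $X\subseteq D$, with $y(D)=r(D)=d$. Let each of the random sets $V,\hat V\subseteq D$ contain the elements $i$ independently, with probabilities $x_i=Ky_i/(1+Ky_i)$. For every joint distribution of $V$ and $\hat V$,*
$$\mathbb E\big[r(V\cap\mathrm{span}(\hat V))\big]\ge\tfrac45\,d.$$

*Proof.* Assume $d\ge1$, restrict the matroid to $D$, and let $H=\mathrm{span}(\hat V)$.

We first show that $H$ carries almost all of $y$. Since $y_i(1-x_i)=x_i/K$,
$$\mathbb E[y(D\setminus H)]=\sum_iy_i(1-x_i)\Pr[i\notin\mathrm{span}(\hat V-i)]=\frac1K\sum_i\Pr[i\in\hat V,\ i\notin\mathrm{span}(\hat V-i)]\le\frac dK. \tag{3}$$
The inequality holds because the elements counted in the last sum form a feasible set.

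Next we show that $V$ represents $y$ on all differences of flats simultaneously. Put $Y_i=(y_i+1/K)\,\mathbb 1\{i\in V\}$. Then $\mathbb E[Y_i]=y_i$ and $\mathrm{Var}(Y_i)=y_i/K$. Let $\mathcal C$ be the family of sets $H_1\setminus H_2$ with $H_1,H_2$ flats, and define
$$\Delta=\max_{X\in\mathcal C}\big(y(X)-Y(X)\big).$$
Let $(V',Y')$ be an independent copy of $(V,Y)$. By Jensen's inequality,
$$\mathbb E[\Delta]\le\mathbb E\Big[\max_{X\in\mathcal C}\big(Y'(X)-Y(X)\big)\Big].$$

Condition on the symmetric difference $Q$ of $V$ and $V'$. The vector $Y'-Y$ vanishes outside $Q$. On $Q$, its coordinates have fixed magnitudes and independent uniform signs. The intersection of a flat with $Q$ is determined by any basis of that intersection. The number of such intersections is therefore at most
$$\sum_{j\le d}\binom{|Q|+d}{j}\le\big(e(1+|Q|/d)\big)^d,$$
and the number of sets $X\cap Q$ with $X\in\mathcal C$ is at most the square of this bound.

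Massart's (2000) lemma states that, for $n$ vectors of Euclidean norm at most $\sigma$, the expected maximum inner product with a uniform sign vector is at most $\sigma\sqrt{2\ln n}$. Apply it with $\sigma=\|Y'-Y\|_2$. We have $\mathbb E[\sigma^2]=2d/K$ and $\mathbb E|Q|\le2Kd$. The Cauchy–Schwarz and Jensen inequalities give
$$\mathbb E[\Delta]\le\sqrt{\frac{2d}K\cdot4d\ln\big(e(1+2K)\big)}<0.191\,d. \tag{4}$$

Finally, let $H'=\mathrm{span}(V\cap H)\subseteq H$. The set $H\setminus H'$ belongs to $\mathcal C$ and contains no element of $V$. Hence $y(H\setminus H')\le\Delta$, and in every realization
$$r(V\cap H)=r(H')\ge y(H')\ge y(H)-\Delta.$$
The first term on the right depends only on $\hat V$, and the second only on $V$. The lemma follows from (3) and (4). ∎

Lemma 3 will show that our prices are not too low. We must also control unusually high predictions, whose expected total weight can be far larger than $B$. Define the *overlap*
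$$\lambda(X,Z)=r(X)+r(Z)-r(X\cup Z).$$
By submodularity it is non-decreasing in $X$. It does not change when $Z$ is replaced by its span.

**Lemma 4.** *With the notation of Lemma 2, let $Z_t=\{j\in T:\hat v_j\ge Lt\}$. Then*
$$\int_0^\infty\mathbb E[\lambda(D_t,Z_t)]\,dt\le B/20.$$

*Proof.* By Lemma 1, whenever $\tau_j\le Lt$ we have
$$\Pr[j\in Z_t]\le o_j(Lt)\le\frac{\tau_jy_j}{Lt}. \tag{5}$$
Split $Z_t$ into its parts in $D_{Lt}$, in $D_t\setminus D_{Lt}$, and outside $D_t$. Subadditivity of the rank gives
$$\lambda(D_t,Z_t)\le r(D_{Lt})+|Z_t\cap(D_t\setminus D_{Lt})|+\nu_t,$$
where $\nu_t=|Z_t\setminus D_t|-\big(r(D_t\cup Z_t)-r(D_t)\big)$.

The first term integrates to $B/L$. Agent $j$ can contribute to the second term only when $\tau_j/L<t\le\tau_j$. By (5), the expectation of that term integrates to at most $B\ln(L)/L$.

For the third term, insert the members of $Z_t\setminus D_t$ into $D_t$ in non-increasing order of $\tau_j$. Then $\nu_t$ counts the insertions that do not increase the rank. Fix a value $u<t$ taken by the reference prices, and write
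$$E=\{j:\tau_j=u\},\qquad D^+=\{j:\tau_j>u\},\qquad Q=Z_t\cap E,\qquad\beta=\frac u{Lt}.$$
An agent $j\in E$ is counted only if $j\in Q$ and $j\in\mathrm{span}(D^+\cup(Q-j))$. These two events are independent. By (5), the expected number of agents of $E$ that are counted is at most
$$\beta\,\mathbb E\big[y(E\cap\mathrm{span}(D^+\cup Q))\big]\le\beta\,\mathbb E\big[r(D^+\cup Q)-r(D^+)\big]\le\beta\,\mathbb E|Q|\le\beta^2y(E).$$
The first inequality uses $y\le r$ on the span and $y(D^+)=r(D^+)$. Integrating over $t>u$ gives $u\,y(E)/L^2$, and summing over $u$ gives $B/L^2$.

The total is at most $\big((1+\ln L)/L+1/L^2\big)B<B/20$. ∎

## 4 The correlated-sample mechanism

Mechanism $M_{cs}$ sells to the agents of $T$ using only their predictions and the matroid. Let $W=KL$. The mechanism draws $U$ uniformly from $[0,1)$ and sets, for each integer $k$,
$$p_k=W^{k+U},\qquad H_k=\mathrm{span}(\{j\in T:\hat v_j\ge p_k\}).$$
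The agents in $H_k\setminus H_{k+1}$ form *class $k$*, and their price is $p_k$. Almost surely the classes partition $T$.

The agents then arrive in any order. Let $A_k$ be the set of class-$k$ agents who have bought so far. An arriving agent of class $k$ is offered her price if and only if she is not in $\mathrm{span}(A_k\cup H_{k+1})$. All higher classes lie in $H_{k+1}$, so the set of buyers is feasible. For one item, $M_{cs}$ posts the highest prediction rounded down to the random grid.

**Lemma 5.** *There is a function $\xi_T(v,\hat v)\in[0,1]$ with the following properties. Under every coupling, $\mathbb E[\xi_T]\ge3/4$. For almost every $(v,\hat v)$, the revenue of $M_{cs}$, averaged over $U$, is at least $\xi_T\cdot\mathrm{OPT}(T)/52000$. The arrival order may depend on $v$, $\hat v$ and $U$.*

*Proof.* Take $\tau,y,D_t,B$ from Lemma 2, and let $x_i=Ky_i/(1+Ky_i)$. Define
$$V=\{i\in T:F_i(v_i)>1-x_i\},\qquad\hat V=\{i\in T:F_i(\hat v_i)>1-x_i\}.$$
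If $i\in V$, then $o_i(v_i)<Ky_i$, and Lemma 1 forces $v_i\ge\tau_i/K$. Likewise, $\hat v_i\ge\tau_i/K$ for $i\in\hat V$. Put
$$X_t=V\cap D_t\cap\mathrm{span}(\hat V\cap D_t),\qquad g(t)=\big(r(X_t)-\lambda(D_t,Z_t)\big)^+,\qquad\xi_T=\frac1B\int_0^\infty g(t)\,dt.$$
Since $g(t)\le r(D_t)$, we have $\xi_T\in[0,1]$. Lemma 3, applied to each $D_t$, and Lemma 4 give $\mathbb E[\xi_T]\ge4/5-1/20=3/4$.

Fix $k$ and let $t=Kp_k$. Every member of $\hat V\cap D_t$ has a prediction of at least $p_k$, so $X_t\subseteq H_k$. Every member of $X_t$ has a valuation of at least $p_k$. Hence $A_k\cup H_{k+1}$ spans $X_t$ at the end of the sale, whatever the order. Also $H_{k+1}=\mathrm{span}(Z_t)$, because $p_{k+1}=Lt$. Therefore
$$|A_k|\ge r(X_t\cup H_{k+1})-r(H_{k+1})=r(X_t)-\lambda(X_t,Z_t)\ge r(X_t)-\lambda(D_t,Z_t).$$
So the revenue is at least $\sum_kp_k\,g(Kp_k)$. The average of this sum over $U$ is
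$$\int_{-\infty}^\infty W^s g(KW^s)\,ds=\frac1{K\ln W}\int_0^\infty g(t)\,dt=\frac{\xi_TB}{K\ln W}.$$
The lemma follows from $B\ge\mathrm{OPT}(T)/2$ and $2K\ln W<52000$. ∎

Taking expectations gives our first theorem.

**Theorem 6.** *For every matroid, all regular distributions, every coupling and every arrival order, the expected revenue of $M_{cs}$ is at least $\mathrm{OPT}(T)/70000$.*

## 5 Achieving near-optimal consistency

Mechanism $M_\varepsilon$ has a parameter $\varepsilon\in[0,1]$. It follows the predictions until someone refuses an offer, and then uses the prices of $M_{cs}$.

Before the sale, it assigns each profiled agent independently and uniformly to one of two halves $P_0,P_1$. Independently, it draws a common price factor
$$\theta=\begin{cases}1-\varepsilon^{1/3}/2&\text{with probability }\varepsilon^{2/3},\\1-\varepsilon/2&\text{otherwise.}\end{cases}$$
Note that $1/2\le\theta\le1-\varepsilon/2$ and $\mathbb E[\theta]\ge1-\varepsilon$. The sale has three steps.

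1. Give each strategic bidder the weight $w_i=\phi_i(b_i)$, where $b_i$ is her bid. Give each profiled agent the weight $w_i=\hat v_i$. Let $G$ be the greedy feasible set among the agents of positive weight, with a fixed tie-breaking rule. Serve the strategic bidders in $G$ at their critical bids.
2. Visit the profiled members of $G$ in non-increasing order of weight, and offer agent $i$ the price $\theta\hat v_i$. Go to Step 3 at the first refusal. If nobody refuses, stop.
3. Let $T$ be the half that does not contain the agent who refused. Compute the prices of $M_{cs}$ for $T$. Visit the unserved agents of $T$ in non-increasing order of price. Offer each one her price if she can be feasibly added to the served set.

No agent receives two offers. A bidder's outcome is settled in Step 1 by a monotone rule, so the mechanism is truthful. It uses the distributions of the strategic bidders only. With one item and one agent of each kind, $M_0$ is the optimal-consistency mechanism of Caragiannis and Kalantzis.

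Let $\Phi$ be $w(G\cap S)$ plus the payments of the profiled agents. Each bidder's valuation is independent of all other weights. By Myerson's identity, the expected revenue is therefore $R=\mathbb E[\Phi]$.

**Lemma 7.** *If almost surely $v_i\ge(1-\varepsilon/2)\hat v_i$ for all $i\in P$, then $R\ge(1-\varepsilon)\,\mathrm{HON}$.*

*Proof.* Nobody refuses, so $\Phi\ge\theta\,w(G)$. The predictions have the distribution of the profiled agents' valuations and are independent of the bids, so $\mathbb E[w(G)]=\mathrm{HON}$. The factor $\theta$ is independent of $w(G)$. ∎

The remaining lemmas hold under every coupling. The first shows that the sales made before a refusal pay for the capacity they use. If nobody refuses, we put $T=P_0$ and draw $U$ for the analysis only.

**Lemma 8.** *Let $R_T$ be the revenue that $M_{cs}$ would collect if it were run on $T$ alone, in a fixed order and with the same $U$. Then $\Phi\ge R_T/2$ almost surely.*

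*Proof.* Let $C\subseteq G$ be the set served in Steps 1 and 2. It contributes at least $w(C)/2$ to $\Phi$. For $t>0$, let $G_t=\{i\in G:w_i\ge t\}$. Let $J_t$ be the set of agents who would pay at least $t$ in $M_{cs}$.

An agent whose price is at least $t$ is spanned by agents whose predictions are at least $t$. Hence $J_t\subseteq\mathrm{span}(G_t)$. Since $G$ is feasible, adding $C\setminus G_t$ to $\mathrm{span}(G_t)$ raises the rank by $|C\setminus G_t|$. By submodularity, the same holds when it is added to the feasible set $J_t$. Thus
$$r(J_t\cup C)-|C|\ge|J_t|-|C\cap G_t|.$$

Step 3 is the greedy algorithm on the agents of $T$ willing to pay their prices, in the matroid with $C$ contracted. By (1), its revenue is at least
$$\int_0^\infty\big(r(J_t\cup C)-|C|\big)\,dt\ge R_T-w(C).$$
This also holds when Step 3 is skipped, because then $C=G$ and the integrand is zero. Therefore $\Phi\ge w(C)/2+(R_T-w(C))^+\ge R_T/2$. ∎

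The adversary controls who refuses, and so controls $T$. We therefore need both halves to be profitable at the same time.

**Lemma 9.** *$R\ge\rho/(5\cdot10^6)$.*

*Proof.* Assume $\rho>0$. We first partition $P$ into fixed sets $Q_0,Q_1$ with $\mathrm{OPT}(Q_b)\ge\rho/3$ for $b=0,1$. If some agent has $\mathrm{OPT}(\{i\})\ge\rho/3$, take $\{i\}$ and $P-i$. Otherwise, let $Q_0$ be a minimal set with $\mathrm{OPT}(Q_0)\ge\rho/3$. Subadditivity gives $\mathrm{OPT}(Q_0)<2\rho/3$, and hence $\mathrm{OPT}(P\setminus Q_0)\ge\rho/3$.

By subadditivity and symmetry, the event $\mathrm{OPT}(Q_b\cap P_b)\ge\rho/6$ has probability at least $1/2$. These events are independent for $b=0,1$. So $\mu=\min_b\mathrm{OPT}(P_b)$ satisfies $\mathbb E[\mu]\ge\rho/24$.

Fix non-empty halves $P_0,P_1$. The choice of $T$ does not depend on $U$. By Lemmas 5 and 8, the average of $\Phi$ over $U$ is at least
$$\frac{\mu\cdot\min\{\xi_{P_0},\xi_{P_1}\}}{104000}\ge\frac{\mu\,(\xi_{P_0}+\xi_{P_1}-1)}{104000}.$$
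Its expectation over $(v,\hat v,\theta)$ is thus at least $\mu/208000$. This bound is trivial if a half is empty. Averaging over the halves proves the lemma. ∎

It remains to earn revenue from an indispensable agent. If her prediction is often too high by more than the discount, then it must sometimes be too low, because it has the right distribution. The next lemma quantifies this.

**Lemma 10.** *For every $i\in P$,*
$$\mathbb E\big[\theta\hat v_i\,\mathbb 1\{v_i\ge\theta\hat v_i\}\big]\ge\varepsilon^{2/3}\,\mathrm{OPT}(\{i\})/4096.$$

*Proof.* Drop the index, let $m$ be the median, and let $\delta=\varepsilon^{1/3}/2$. By Lemma 1, every event $E$ of probability $q$ satisfies
$$\mathbb E[\hat v\,\mathbb 1_E]\ge\int_0^{qm}(q-z/m)\,dz=mq^2/2. \tag{6}$$

Suppose first that $\mathbb E[\hat v\,\mathbb 1\{v\ge(1-\delta)\hat v\}]\ge m/16$. Then the outcome $\theta=1-\delta$ alone contributes at least $\varepsilon^{2/3}m/32$.

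Otherwise, let $A$ be the event that $\hat v\le m$ and $v<(1-\delta)\hat v$. By (6), $\mathbb E[\hat v\,\mathbb 1\{\hat v\le m\}]\ge m/8$, so $\mathbb E[\hat v\,\mathbb 1_A]\ge m/16$. In every realization,
$$\min\{\hat v,m\}-\min\{v,m\}\ge\delta\hat v\,\mathbb 1_A-m\,\mathbb 1\{v\ge\hat v\}.$$
The left side has mean zero. Hence $\Pr[v\ge\hat v]\ge\delta/16$. On this event the agent accepts for both values of $\theta$ and pays at least $\hat v/2$. By (6), this contributes at least $m\delta^2/1024=\varepsilon^{2/3}m/4096$.

In both cases the claim follows from $\mathrm{OPT}(\{i\})\le m$. ∎

**Lemma 11.** *For every $i\in P$, we have $R\ge\varepsilon^{2/3}\,\mathrm{OPT}(\{i\})/4096-\mathrm{OPT}(P-i)$.*

*Proof.* Let $\hat m$ be the highest prediction in $P-i$, or zero if this set is empty. If $\hat v_i>\hat m$, the first member of $G$ is either $i$ or a strategic bidder of weight at least $\hat v_i$. Consequently, in all cases,
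$$\Phi\ge\theta\hat v_i\,\mathbb 1\{v_i\ge\theta\hat v_i\}-\hat v_i\,\mathbb 1\{\hat v_i\le\hat m\}.$$
For each $z$, the quantity $z\Pr[\hat m\ge z]$ is the revenue from offering one unit to $P-i$ at the common price $z$. It is therefore at most $\mathrm{OPT}(P-i)$. Since $\hat v_i$ is independent of $\hat m$, the subtracted term has expectation at most $\mathrm{OPT}(P-i)$. Now apply Lemma 10. ∎

The last lemma bounds the loss caused by predictions that displace strategic bidders.

**Lemma 12.** *$R\ge\mathrm{OPT}(S)-\mathrm{OPT}(P)$.*

*Proof.* Fix the strategic bids. Let $\omega(X)$ be the maximum $w$-weight of a feasible subset of $X$. By (1), $\omega$ is submodular.

Consider a hypothetical auction in which the agents of $P$ have valuations $\hat v$ and submit bids. It serves $G\cap P$ and charges the VCG payments
$$w_i\,\mathbb 1\{i\in G\}-\big(\omega(N)-\omega(N-i)\big).$$
This auction is truthful and individually rational, so its expected revenue is at most $\mathrm{OPT}(P)$. Submodularity gives $\sum_{i\in P}(\omega(N)-\omega(N-i))\le\omega(N)-\omega(S)$. The payments therefore sum to at least
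$$w(G\cap P)-\omega(N)+\omega(S)=\omega(S)-w(G\cap S).$$
Take expectations, and use $\mathbb E[\omega(S)]=\mathrm{OPT}(S)$ and $R\ge\mathbb E[w(G\cap S)]$. ∎

We can now prove the main result.

**Theorem 13.** *There is a universal constant $c>0$ such that, for every $\varepsilon\in[0,1]$, every matroid and all regular distributions, $M_\varepsilon$ has consistency at least $1-\varepsilon$ and robustness at least $c\,(\alpha+\varepsilon^{2/3})$. Its revenue remains at least $(1-\varepsilon)\mathrm{HON}$ under every coupling in which $v_i\ge(1-\varepsilon/2)\hat v_i$ for all $i\in P$.*

*Proof.* Lemma 7 gives the claims about $\mathrm{HON}$. Choose $i\in P$ with $\mathrm{OPT}(P-i)=\rho$. By subadditivity and Lemma 11,
$$(\alpha+\varepsilon^{2/3})\,\mathrm{OPT}(P)\le2\rho+\varepsilon^{2/3}\,\mathrm{OPT}(\{i\})\le4098\rho+4096R.$$
By subadditivity and Lemma 12, $\mathrm{OPT}(N)\le R+2\,\mathrm{OPT}(P)$. Since $\alpha+\varepsilon^{2/3}\le2$, Lemma 9 gives
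$$(\alpha+\varepsilon^{2/3})\,\mathrm{OPT}(N)\le8196\rho+8194R\le10^{11}R.\qquad∎$$

**Corollary 14.** *Suppose that there are at least two profiled agents and that they share a regular distribution. Then $M_0$ has consistency $1$ and robustness at least $c/2$. If all distributions are also MHR, it earns at least $c\cdot\mathrm{HON}/(2e)$ under every coupling.*

*Proof.* For each $i\in P$ we have $\mathrm{OPT}(P)\le\mathrm{OPT}(\{i\})+\mathrm{OPT}(P-i)\le2\,\mathrm{OPT}(P-i)$. Hence $\alpha\ge1/2$. In the MHR case, (2) gives $\mathrm{HON}\le e\cdot\mathrm{OPT}(N)$. ∎

## 6 Optimality of the trade-off

Neither term in Theorem 13 can be improved by more than a constant factor. The bounds in this section hold for all mechanisms, including randomized ones that know the distributions.

**Theorem 15.** *For every $\alpha\in[0,1/2]$ there is a single-item instance with parameter $\alpha$ and at most two agents, all profiled and uniformly distributed, with the following property. For every $\varepsilon\in[0,1]$, every mechanism with consistency at least $1-\varepsilon$ has robustness at most $12\alpha+36\varepsilon^{2/3}$.*

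*Proof.* Let $v_1$ be uniform on $[0,1]$ and $v_2$ uniform on $[0,a]$, with $a\le1$. Omit agent 2 if $a=0$. Then $\mathrm{OPT}(P)\ge1/4$ and $\alpha=a/(4\,\mathrm{OPT}(P))$. As $a$ goes from $0$ to $1$, this ratio moves continuously from $0$ to $3/5$.

Let $\pi$ be the price offered to agent 1, with $\pi=\infty$ if she gets no offer. It is a function of $\hat v$, $v_2$ and the coins. We use only couplings with $v_2=\hat v_2$, so $(\hat v,\pi)$ always has the same distribution.

Fix $\delta>0$ with $a+2\delta\le1$. Let $E$ be the event that $\hat v_1\ge a+\delta$ and $\pi\notin(\hat v_1-\delta,\hat v_1]$. Under correct predictions the revenue never exceeds $\max\{v_1,v_2\}$, and on $E$ it falls short by at least $\delta$. The expected shortfall is at most $\varepsilon\cdot\mathrm{HON}\le\varepsilon$. Hence $\Pr[E]\le\varepsilon/\delta$.

Now use the coupling
$$v_1=\begin{cases}\hat v_1&\text{if }\hat v_1<a+\delta,\\ \hat v_1+1-a-2\delta&\text{if }a+\delta\le\hat v_1<a+2\delta,\\ \hat v_1-\delta&\text{if }\hat v_1\ge a+2\delta.\end{cases}$$
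It preserves the uniform distribution. Agent 2 pays at most $a$. On $E$, agent 1 pays at most $1$. Outside $E$, she refuses if $\hat v_1\ge a+2\delta$, and pays at most $\hat v_1$ otherwise. The expected revenue is thus at most
$$a+\varepsilon/\delta+(a+2\delta)^2\le3a+\varepsilon/\delta+8\delta^2.$$
If $a+2\delta>1$, this bound holds trivially under any coupling. Take $\delta=\varepsilon^{1/3}$, or let $\delta\to0$ if $\varepsilon=0$. The bound becomes $3a+9\varepsilon^{2/3}$, and dividing by $\mathrm{OPT}(P)$ proves the theorem. ∎

Under perfect consistency, $M_0$ is optimal up to a constant on *every* instance that consists of profiled MHR agents.

**Theorem 16.** *Let $S=\emptyset$ and let all distributions be MHR. In every matroid, every mechanism with consistency $1$ has robustness at most $e\alpha$.*

*Proof.* Choose $i$ with $\mathrm{OPT}(P-i)=\rho$. The feasible set $G$ of maximum predicted weight is almost surely unique. Keep all predictions other than that of $i$ correct. The price offered to $i$ does not depend on $v_i$, so consistency $1$ forces it to equal $\hat v_i$ almost surely when $i\in G$.

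Let $F_i(v_i)=F_i(\hat v_i)-\delta$ modulo $1$. Outside an event of probability $\delta$, we have $v_i<\hat v_i$. In that case either $i\in G$ and she refuses, or $i\notin G$ and $G$ still maximizes the true welfare. Either way, the revenue is at most the optimal welfare of $P-i$. By (2), the expectation of this welfare is at most $e\rho$. The means are finite, so the contribution of the exceptional event vanishes as $\delta\to0$. ∎

## 7 Discussion

Theorems 13 and 15 show that predictions with the right distribution can replace knowledge of that distribution, at the cost of a constant factor in worst-case robustness. Regularity cannot be dropped from this conclusion. Without it, even a seller who knows the distribution does essentially no better than tossing a coin.

**Theorem 17.** *For every integer $h\ge2$ there is an irregular distribution for a single profiled agent on which consistency at least $1-\varepsilon$ implies robustness at most $2\varepsilon+3/h$.*

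*Proof.* Let $v=2^j$ with probability $2^{-j}$ for $j=1,\dots,h$. With the remaining probability $2^{-h}$, let $v=h2^h$. Then $\mathrm{HON}=2h$, and the optimal revenue without predictions is at least $h$.

Let $q_j$ be the probability that prediction $2^j$ leads to a price above $2^h$. Consistency gives $\sum_jq_j\le2\varepsilon h$, so some $j$ has $q_j\le2\varepsilon$. Let the prediction be this $2^j$ whenever $v=h2^h$. Otherwise, draw it independently of $v$ from the remaining probability mass.

The first case contributes at most $2^{-h}(q_jh2^h+2^h)\le2\varepsilon h+1$ to the revenue. The second contributes at most $\max_pp\Pr[p\le v\le2^h]\le2$. ∎

One might also hope to derive Theorem 6 from a prophet inequality that tolerates a correlated sample. No such inequality holds.

**Theorem 18.** *Consider selecting one of $n$ independent non-negative values online, in a fixed order, given only one sample vector that is arbitrarily correlated with the values. No algorithm guarantees more than a $4/\ln n$ fraction of the expected maximum for all distributions.*

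*Proof.* Let $p=\ln(n)/(4n)$ and let $\Lambda$ be large. In instance $j$, each value $v_i$ with $i\le j$ equals $\Lambda^i$ with probability $p$ and is zero otherwise. All later values are zero. Since $(1-p)^n\ge n^{-1/2}\ge p$, we can make the sample all-zero whenever $v_j\ne0$.

Let $a_j$ be the probability of selecting $j$ in instance $j$, given $v_j\ne0$. If the algorithm is given the zero sample and values drawn from instance $n$, it selects a non-zero $v_j$ with probability $pa_j$. Hence $\sum_jpa_j\le1$, and some $j$ has $a_j\le4/\ln n$. On that instance the algorithm earns at most $pa_j\Lambda^j+\Lambda^{j-1}$, while the expected maximum is at least $p\Lambda^j$. Let $\Lambda\to\infty$. ∎

Our results determine the order of the trade-off. The constants in Theorems 6 and 13 are very weak, and the exact frontier is open even for one agent. The parameter $\alpha$ counts only competition among profiled agents, although the two-agent result of Caragiannis and Kalantzis shows that strategic bidders can also help. It would be interesting to quantify that help in general, and to extend Theorem 6 to buyers with values for several items.
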